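\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\title{Solvability and monotonicity of Toeplitz schemes for two-dimensional space-fractional diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Crank--Nicolson scheme with the weighted and shifted Gr\"unwald formula (CN-WSGD) produces M-matrices when the fractional orders are at least $\gamma_0=(\sqrt{17}-1)/2$. Below this value the sign pattern is lost, although the symbol stays in a sector of the right half-plane. We ask whether a two-dimensional scheme can lose the sign pattern and remain uniquely solvable for all diffusion coefficients.

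We consider schemes built from one Toeplitz formula per direction, whose symbols lie in the Wiener class, are sectorial, vanish only at the origin, and have a nonintegrable reciprocal. We prove that their linear systems are nonsingular for all grids and all positive coefficients if and only if both formulas are monotone. Hence $\gamma_0$ is the exact solvability threshold of CN-WSGD, even for one-sided equations, and no such scheme of order greater than two for $u_t=d\,u_{xx}+e\,u_{yy}$ is always solvable. When the order $\alpha$ in $x$ is below $\gamma_0$, we construct fixed, bounded, uniformly positive coefficients that destabilize CN-WSGD along a subsequence of any refinement with $h_x^\alpha=O(h_y^\beta)$ and $\Delta t=O(h_x)$. For coefficients that may vanish, the critical H\"older exponent in $x$ is $\alpha$. Finally, we determine the best error constant of a monotone formula of any given order of accuracy, up to factors that depend only on that order.
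\end{abstract}

\noindent\textbf{Keywords: }fractional diffusion equations; CN-WSGD scheme; Toeplitz matrices; M-matrices; variable coefficients; order barriers

\section{Introduction}

Space-fractional diffusion equations (FDEs) model transport by long jumps. In two dimensions, the usual model has a left and a right derivative in each direction, and each of the four derivatives carries its own nonnegative coefficient. An implicit finite difference scheme then requires, at every time step, the solution of a linear system whose matrix is a sum of products of diagonal and Toeplitz matrices.

For the first order shifted Gr\"unwald formula of Meerschaert and Tadjeran \cite{MT}, this matrix is a diagonally dominant M-matrix whatever the coefficients are. Tian, Zhou and Deng \cite{TZD} reached second order by combining the Crank--Nicolson (CN) method with weighted and shifted Gr\"unwald differences (WSGD). One of their weights changes sign at the order
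\[
\gamma_0=\tfrac12(\sqrt{17}-1)\approx1.562,
\]
so the M-matrix argument is available only from $\gamma_0$ on.

Moghaderi, Dehghan, Donatelli and Mazza \cite{MDDM} studied the two-dimensional CN-WSGD matrices with four independent coefficients. They recall the threshold $\gamma_0$, and then develop a symbol analysis and multigrid solvers for all orders in $(1,2)$, with Riemann integrable, bounded and positive coefficients. Nothing happens to the symbol at $\gamma_0$, which suggests that this number reflects only a method of proof.

Several stability results do hold below $\gamma_0$. Vong and Lyu \cite{VL} assume convexity or concavity and a limited oscillation of the coefficients. Lin, Lyu, Ng, Sun and Vong \cite{LLNSV} show that the one-sided scheme in one dimension is stable for every bounded, uniformly positive coefficient. In two dimensions they need separable coefficients or conditions like those of \cite{VL}. Further sufficient conditions, for this and other formulas, are given in \cite{LNS,SQL}. The closest negative result that we know is \cite[Remark 2.1]{VL}, a numerical $3\times3$ example of an unstable eigenvalue for the two-sided one-dimensional scheme of order $1.1$.

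In this paper we ask which two-dimensional Toeplitz schemes give a nonsingular system for \emph{all} positive coefficients. Within a class that contains every consistent and dissipative formula with summable weights (Definition \ref{def:adm}), the answer is: exactly those that give M-matrices (Theorem \ref{thm:main}). The corresponding statement in one dimension, with one coefficient, is false. The reason for the difference is that, in two dimensions, grid lines can carry a value almost without loss to selected points of a stencil while avoiding the others. We complete this result as follows.
\begin{enumerate}
\item[1)] CN-WSGD is always solvable if and only if both orders are at least $\gamma_0$. The threshold is the same for the one-sided two-dimensional scheme of \cite{LLNSV} and for the two-sided one-dimensional scheme of \cite{VL} (Corollary \ref{cor:wsgd} and Proposition \ref{pro:tent}).
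\item[2)] Under a condition on the mesh ratio, the failure occurs on infinitely many grids for one fixed set of bounded, uniformly positive coefficients, smooth except at a point (Theorem \ref{thm:fixed}). For nonnegative coefficients and an order $\alpha<\gamma_0$ in $x$, the critical H\"older exponent in $x$ is $\alpha$ (Theorem \ref{thm:holder}).
\item[3)] For the second derivative, an always solvable scheme has order at most two. For a derivative of order $\gamma\in(1,2)$, every order of consistency $p\ge2$ is possible, and the best error constant is comparable to $(\gamma-1)^{1-p}(2-\gamma)^{1-p/2}$ (Theorem \ref{thm:order}).
\end{enumerate}

Section \ref{sec:setting} fixes the schemes and the notation. Section \ref{sec:solv} contains the solvability analysis, Section \ref{sec:fixed} treats coefficients that do not depend on the grid, and Section \ref{sec:order} deals with accuracy. Section \ref{sec:ex} gives three examples, and Section \ref{sec:concl} lists some open questions.

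\section{Problem setting: Toeplitz schemes for 2D space-FDEs}\label{sec:setting}

On $\Omega=(0,1)^2$ and for $0<t\le T$, we consider
\begin{equation}\label{eq:fde}
\frac{\partial u}{\partial t}=d_+\frac{\partial^\alpha u}{\partial_+x^\alpha}+d_-\frac{\partial^\alpha u}{\partial_-x^\alpha}+e_+\frac{\partial^\beta u}{\partial_+y^\beta}+e_-\frac{\partial^\beta u}{\partial_-y^\beta}
\end{equation}
with zero boundary values. The subscripts $+$ and $-$ denote left and right Riemann--Liouville derivatives, and $\alpha,\beta\in(1,2]$. The coefficients $d_\pm(x,y)$ and $e_\pm(x,y)$ are nonnegative. We omit source terms and time dependence of the coefficients, since neither affects the solvability of a single step. The equation is \emph{one-sided} if $d_-=e_-=0$.

Let $h_x=1/(n_1+1)$, $h_y=1/(n_2+1)$, $\Delta t=T/M$, and
\[
r=\frac{\Delta t}{2h_x^\alpha},\qquad s=\frac{\Delta t}{2h_y^\beta}.
\]
For a symbol $f(\theta)=\sum_k\hat f_k\ee^{\ii k\theta}$, let $T_n(f)=[\hat f_{i-j}]_{i,j=1}^n$. Given symbols $f$ and $g$ for the two directions, we set
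\[
X=I_{n_2}\otimes T_{n_1}(f),\qquad Y=T_{n_2}(g)\otimes I_{n_1},\qquad
\A=D_+X+D_-X^T+\frac sr\left(E_+Y+E_-Y^T\right).
\]
The diagonal matrices $D_\pm,E_\pm$ contain the values of $d_\pm,e_\pm$ at the nodes $(ih_x,jh_y)$. The CN scheme and its coefficient matrix, scaled as in \cite{MDDM}, are
\begin{equation}\label{eq:cn}
(I+r\A)\mathbf u^{(m)}=(I-r\A)\mathbf u^{(m-1)},\qquad \M=\frac1rI+\A .
\end{equation}
We write $\|\cdot\|$ for the Euclidean and spectral norms.

\begin{definition}\label{def:adm}
A symbol $f$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] its Fourier coefficients are real and absolutely summable, and $f(0)=0$;
\item[(A2)] there is $c\in(0,1]$ such that $\Re f(\theta)\ge c|f(\theta)|>0$ for $0<|\theta|\le\pi$;
\item[(A3)] $\int_{-\pi}^\pi|f(\theta)|^{-1}d\theta=\infty$.
\end{enumerate}
It is \emph{monotone} if it satisfies (A1) and $\hat f_k\le0$ for every $k\ne0$.
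\end{definition}

The exact symbol of minus the left derivative of order $\gamma\in(1,2]$ is
\[
F_\gamma(\theta)=-(-\ii\theta)^\gamma=\theta^\gamma\ee^{\ii(2-\gamma)\pi/2},\qquad\theta>0.
\]
Therefore a symbol that satisfies (A1) is admissible as soon as it is \emph{consistent}, meaning that $f/F_\gamma\to1$ as $\theta\to0^+$, and \emph{dissipative}, meaning that $\Re f>0$ on $(0,\pi]$.

The CN-WSGD scheme corresponds to $\alpha,\beta\in(1,2)$, $f=f_\alpha$ and $g=f_\beta$, where
\begin{equation}\label{eq:wsgd}
f_\gamma(\theta)=-\ee^{-\ii\theta}W_\gamma(\ee^{\ii\theta}),\qquad
W_\gamma(z)=\sum_{k\ge0}w_kz^k=(1-z)^\gamma\Big(\frac\gamma2+\frac{2-\gamma}2z\Big).
\end{equation}
The $k$th Fourier coefficient of $f_\gamma$ is $-w_{k+1}$. We use the following known facts.

\begin{pro}[{\cite{TZD}, \cite[Proposition 2.1]{MDDM}, \cite[Theorem 3.1]{VL}}]\label{pro:w}
For $\gamma\in(1,2)$,
\[
w_0=\frac\gamma2,\qquad w_1=\frac{2-\gamma-\gamma^2}2,\qquad w_2=\frac{\gamma(\gamma^2+\gamma-4)}4,\qquad 0\le w_k=O(k^{-1-\gamma})\quad(k\ge3),
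\]
and $\Re f_\gamma\ge|\cos(\gamma\pi/2)|\,|f_\gamma|$.
\end{pro}

By \eqref{eq:wsgd}, $|f_\gamma(\theta)|$ is comparable to $|\theta|^\gamma$, so $f_\gamma$ is admissible. It is monotone exactly when $w_2\ge0$, that is, when $\gamma\ge\gamma_0$. Since $W_\gamma(1)=W_\gamma'(1)=0$, we also have
\begin{equation}\label{eq:mom}
\sum_kw_k=\sum_kkw_k=0,\qquad w_0+w_2=\frac{\gamma(\gamma-1)(\gamma+2)}4>0 .
\end{equation}

A negative eigenvalue $-\lambda$ of $\A$ has two effects. For the time step with $r=1/\lambda$, the matrix $\M$ is singular. For any other time step, the eigenvector generates a solution of \eqref{eq:cn} that is multiplied by $(1+r\lambda)/(1-r\lambda)$ at each step. Since $\log|(1+x)/(1-x)|\ge2\min\{x,1/x\}$ for $0<x\neq1$, this solution satisfies
\begin{equation}\label{eq:growth}
\|\mathbf u^{(M)}\|\ge\exp\Big(T\min\Big\{\frac{\lambda}{h_x^\alpha},\frac{4h_x^\alpha}{\lambda\,\Delta t^2}\Big\}\Big)\|\mathbf u^{(0)}\| .
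\end{equation}

\section{Solvability analysis of the coefficient matrix}\label{sec:solv}

We first reduce the existence of a negative eigenvalue to a sign condition on one grid function. We then construct such a function for every nonmonotone admissible scheme, and finally specialize to WSGD.

\subsection{Unstable patterns}

Let $f$ and $g$ be admissible. We also write $X$ and $Y$ for the convolution operators
\[
(Xu)_{i,j}=\sum_{k}\hat f_{i-k}u_{k,j},\qquad (Yu)_{i,j}=\sum_k\hat g_{j-k}u_{i,k}
\]
on $\ell^2(\Z^2)$, and for their principal submatrices on finite subsets of $\Z^2$. All these matrices have a positive semidefinite symmetric part, and their norms are bounded by $\|f\|_\infty$ and $\|g\|_\infty$, respectively. In this subsection, $Z_1$ and $Z_2$ are any two of $X,X^T,Y$.

\begin{definition}
Let $S_1,S_2\subset\Z^2$ be finite and disjoint, with coordinate projections $\Pi_1,\Pi_2$. Let $B$ be the principal submatrix of $\Pi_1Z_1+\Pi_2Z_2$ on $S=S_1\cup S_2$. We call $(S_1,S_2)$ an \emph{unstable pattern} for $(Z_1,Z_2)$ if $\det B<0$.
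\end{definition}

Translates of an unstable pattern are unstable. The first lemma is the sign reversal criterion of Fiedler and Pt\'ak \cite{FP}, applied to a mixture of rows as in the theory of complementarity problems \cite{SG}.

\begin{lem}\label{lem:sign}
Let $u\ne0$ be real and finitely supported. Suppose that, at every $p\in\supp u$, at least one of $u_p(Z_1u)_p$ and $u_p(Z_2u)_p$ is negative. Then $\supp u$ contains an unstable pattern.
\end{lem}
\begin{proof}
We restrict all matrices to $\supp u$. For each $p$, choose $\nu(p)$ with $u_p(Z_{\nu(p)}u)_p<0$, and let $Z$ be the matrix whose row $p$ is that of $Z_{\nu(p)}$. The diagonal matrix $D$ with entries $-u_p/(Zu)_p$ is positive, and $(I+DZ)u=0$. Expanding in principal minors, we get
\[
0=\det(I+DZ)=1+\sum_{\emptyset\ne S\subset\supp u}\det D_S\,\det Z_S .
\]
Hence $\det Z_S<0$ for some $S$. We split $S$ according to the value of $\nu(p)$.
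\end{proof}

The second lemma shows that a pattern remains unstable, uniformly in the grid, when we add a small background diffusion and other coefficients far away.

\begin{lem}\label{lem:persist}
For every unstable pattern there are $\mu,\eta,K>0$ with the following property. Let $G\supset S$ be a finite subset of $\Z^2$. Let $C_1,C_2$ be diagonal matrices on $G$ with entries in $[0,1]$, whose supports are at distance at least $K$ from each other and from $S$. Let $R$ be a real matrix with $\|R\|\le\eta$. Then
\[
(\Pi_1+C_1)Z_1+(\Pi_2+C_2)Z_2+R
\]
has a real eigenvalue smaller than $-\mu$.
\end{lem}
\begin{proof}
Choose $\mu>0$ with $\det(\mu I+B)<0$, and put $\Lambda=\max\{\|(\mu I+B)^{-1}\|,1/\mu\}$. The supports are disjoint, so $\sum_\nu(\Pi_\nu+C_\nu)Z_\nu=UV$, where
\[
U=\sum_\nu\big(\Pi_\nu+C_\nu^{1/2}\big),\qquad V=\sum_\nu\big(\Pi_\nu+C_\nu^{1/2}\big)Z_\nu .
\]
In the opposite order, $VU=H+H'$. Here $H$ is block diagonal, with blocks $B$, $C_1^{1/2}Z_1C_1^{1/2}$, $C_2^{1/2}Z_2C_2^{1/2}$ and $0$. The last three blocks have a positive semidefinite symmetric part. Thus $\det(\mu I+H)<0$ and $\|(\mu I+H)^{-1}\|\le\Lambda$.

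The matrix $H'$ only connects points at distance at least $K$, and its entries are dominated in modulus by those of $|Z_1|+|Z_2|$. Hence $\|H'\|\le2\sum_{|k|\ge K}(|\hat f_k|+|\hat g_k|)$. We fix $K$ so that this bound is at most $1/(2\Lambda)$. Then $\mu I+H+tH'$ is invertible for $0\le t\le1$, which gives
\[
\det(\mu I+UV)=\det(\mu I+VU)<0,\qquad\|(\mu I+VU)^{-1}\|\le2\Lambda .
\]
The identity $(\mu I+UV)^{-1}=\mu^{-1}\big(I-U(\mu I+VU)^{-1}V\big)$ bounds $\|(\mu I+UV)^{-1}\|$ by a constant $\Lambda'$ independent of $G,C_1,C_2$. With $\eta=1/(2\Lambda')$, the same homotopy argument gives $\det(\mu I+UV+R)<0$. Since $\det(\lambda I+UV+R)$ is positive for large $\lambda$, it vanishes at some $\lambda>\mu$.
\end{proof}

\subsection{General admissible symbols}

The next lemma provides a profile that is almost constant near the origin and satisfies the sign condition of Lemma \ref{lem:sign} at all other points of its support. For monotone symbols, (A3) expresses recurrence of the associated random walk, and the lemma is a familiar ratio limit \cite{Sp}. The proof below needs no signs.

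\begin{lem}\label{lem:wire}
Let $f$ be admissible, $k_0\ge1$ and $\varepsilon>0$. There are $\lambda>0$ and a real, finitely supported sequence $\phi$ such that
\[
\phi_0=1,\qquad|\phi_k-1|<\varepsilon\quad(|k|\le k_0),\qquad(\hat f*\phi)_k=-\lambda\phi_k\quad(k\in\supp\phi,\ k\ne0).
\]
\end{lem}
\begin{proof}
For $\lambda>0$, the equation $\lambda v+\hat f*v=\delta_0$ has the real solution
\[
v_k=\frac1{2\pi}\int_{-\pi}^\pi\frac{\ee^{-\ii k\theta}}{\lambda+f(\theta)}\,d\theta
\]
in $\ell^2(\Z)$. Let $I_\lambda=\frac1{2\pi}\int_{-\pi}^\pi|\lambda+f|^{-1}d\theta$. By (A3) and Fatou's lemma, $I_\lambda\to\infty$ as $\lambda\to0$. By (A2), $\Re(\lambda+f)\ge c|\lambda+f|$ and $|\lambda+f|\ge|f|$. Therefore, for every $\delta\in(0,\pi)$,
\[
v_0\ge cI_\lambda,\qquad|v_k-v_0|\le|k|\,\delta\,I_\lambda+2\max_{\delta\le|\theta|\le\pi}|f(\theta)|^{-1}.
\]
It follows that $v_k/v_0\to1$ as $\lambda\to0$, for each $k$. We fix $\lambda$ such that $|v_k/v_0-1|<\varepsilon$ for $|k|\le k_0$.

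Let $v^L$ be supported in $[-L,L]$ and solve the same equation at the indices in $[-L,L]$. The operator $v\mapsto\lambda v+\hat f*v$ is bounded and coercive on $\ell^2(\Z)$. So $v^L$ exists, and $v^L\to v$ by C\'ea's lemma. We take $\phi=v^L/v^L_0$ with $L$ large.
\end{proof}

We now join several profiles into a loop. It leaves the origin along a column, spreads along the next row, and returns along selected columns to the row of the origin.

\begin{pro}\label{pro:loop}
If $f$ and $g$ are admissible and not both monotone, then $(X,Y)$ has an unstable pattern.
\end{pro}
\begin{proof}
By symmetry we may assume that $\hat f_{k_*}>0$ for some $k_*\ne0$. Then $\sum_{k\ne k_*}\hat f_k=-\hat f_{k_*}<0$, so there is a finite set $J\subset\Z\setminus\{0\}$ with $\hat f_0+\sum_{i\in J}\hat f_{-i}<0$. Lemma \ref{lem:wire} gives $(\phi,\lambda)$ for $f$ and $(\psi,\lambda')$ for $g$ such that
\begin{equation}\label{eq:gain}
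\hat f_0+\psi_1\psi_{-1}\sum_{i\in J}\hat f_{-i}\phi_i<0 .
\end{equation}
Define
\begin{equation}\label{eq:u}
u_{i,j}=\begin{cases}
\psi_j,&i=0,\\
\psi_1\phi_i\psi_{j-1},&i\in J,\\
\psi_1\phi_i,&i\notin J\cup\{0\},\ j=1,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
Since $\phi_0=\psi_0=1$, the whole row $j=1$ equals $\psi_1\phi$. Each point of $\supp u$ is of one of four types.
\begin{itemize}
\item At $(0,j)$ with $j\ne0$, we have $Yu=-\lambda'u$.
\item At $(i,1)$ with $i\ne0$, we have $Xu=-\lambda u$.
\item At $(i,j)$ with $i\in J$ and $j\ne1$, we have $Yu=-\lambda'u$.
\item At $(0,0)$, we have $u=1$, and $Xu$ is the left-hand side of \eqref{eq:gain}.
\end{itemize}
Thus Lemma \ref{lem:sign} applies.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For admissible symbols $f$ and $g$, the following are equivalent.
\begin{enumerate}
\item[(i)] Both $f$ and $g$ are monotone.
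\item[(ii)] For all grids, time steps and nonnegative coefficients, $\M$ is a strictly diagonally dominant M-matrix.
\item[(iii)] For all grids and all positive diagonal $D,E$, the eigenvalues of $DX+EY$ have nonnegative real part.
\item[(iv)] For all grids and all positive diagonal $D,E$, the matrix $I+DX+EY$ is nonsingular.
\end{enumerate}
If these properties fail, there are $\varepsilon,\mu,L>0$ such that, on every grid with $n_1,n_2\ge L$, the matrix $DX+EY$ has a real eigenvalue smaller than $-\mu$ for some $D,E$ with diagonal entries in $\{\varepsilon,1+\varepsilon\}$.
\end{theorem}
\begin{proof}
Under (i), the matrices $X,X^T,Y,Y^T$ have nonpositive off-diagonal entries and nonnegative row sums. So does $\A$, and (ii) follows. Under (ii), Gershgorin's theorem puts the spectrum of $\frac1rI+\A$ in the right half-plane. Taking $D_-=E_-=0$ and letting $\Delta t\to\infty$ gives (iii), because $s/r$ does not depend on $\Delta t$. Clearly (iii) implies (iv).

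Suppose that (i) fails. We translate the pattern of Proposition \ref{pro:loop} into $\{1,\dots,L\}^2$ and set $D=\Pi_1+\varepsilon I$ and $E=\Pi_2+\varepsilon I$. If $\varepsilon(\|f\|_\infty+\|g\|_\infty)\le\eta$, then Lemma \ref{lem:persist} applies with $C_1=C_2=0$ and $R=\varepsilon(X+Y)$. It gives an eigenvalue $-\lambda<-\mu$. This proves the last assertion, and $D/\lambda$, $E/\lambda$ violate (iv).
\end{proof}

We call a scheme with these properties \emph{always solvable}.

\begin{rem}
The two independent coefficients and the identity term are all needed. With one coefficient, $I+DT_n(f)=D\,(D^{-1}+T_n(f))$ is nonsingular for every admissible $f$, because the second factor has a positive definite symmetric part. If $f$ and $g$ are admissible and real-valued, the steady matrix $DX+EY$ is also nonsingular, by Bernstein's classical argument for planar elliptic equations. Indeed, $DXu=-EYu$ implies $u^TXYu\le0$, whereas $XY=T_{n_2}(g)\otimes T_{n_1}(f)$ is positive definite.
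\end{rem}

\subsection{The WSGD case}

Theorem \ref{thm:main} gives the exact threshold for every fixed ratio between the right and left coefficients.

\begin{cor}\label{cor:wsgd}
Let $\alpha,\beta\in(1,2)$ and $\kappa,\kappa'\in[0,1]$. The CN-WSGD matrix $\M$ is nonsingular for all grids, all time steps, and all positive $d_+,e_+$ with $d_-=\kappa d_+$ and $e_-=\kappa'e_+$, if and only if
\[
\alpha\ge\frac{\sqrt{17-8\kappa}-1}2\qquad\text{and}\qquad\beta\ge\frac{\sqrt{17-8\kappa'}-1}2 .
\]
For the one-sided equation, and also for four independent positive coefficients, the condition is $\min\{\alpha,\beta\}\ge\gamma_0$.
\end{cor}
\begin{proof}
The symbol $f_\gamma+\kappa\overline{f_\gamma}$ is admissible. Its Fourier coefficients of indices $1$ and $-1$ are $-(w_2+\kappa w_0)$ and $-(w_0+\kappa w_2)$, and those with $|k|\ge2$ are nonpositive. By \eqref{eq:mom}, $w_0+\kappa w_2>0$. So the symbol is monotone exactly when $w_2+\kappa w_0\ge0$, that is, when $\gamma^2+\gamma-4+2\kappa\ge0$. Theorem \ref{thm:main} gives the first claim, and $\kappa=\kappa'=0$ is the one-sided case. For four coefficients, sufficiency is Theorem \ref{thm:main}(ii), and necessity follows by taking $\kappa=\kappa'>0$ small.
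\end{proof}

If $d_+$ and $d_-$ are independent, a single grid line suffices and its length is explicit. The test function is a tent with its peak removed.

\begin{pro}\label{pro:tent}
Let $f=f_\gamma$ with $1<\gamma<\gamma_0$, and let $L\ge2$ be an integer with $L|w_2|>(2-\gamma)(1+\gamma)$. Then $(X,X^T)$ has an unstable pattern within $2L-1$ consecutive points of one row. In particular, for every $n\ge2L-1$, the matrix $I+D_+T_n(f_\gamma)+D_-T_n(f_\gamma)^T$ is singular for some positive diagonal $D_\pm$.
\end{pro}
\begin{proof}
On one row, let $u_0=0$ and $u_i=\max\{L-|i|,0\}$ for $i\ne0$. For $2\le i\le L-1$,
\[
-(X^Tu)_i=\sum_{k\ge0}w_ku_{i-1+k}=\sum_{k=0}^{L-i}w_k(L-i-k+1).
\]
This is the coefficient of $z^{L-i}$ in $(1-z)^{-2}W_\gamma(z)=(1-z)^{\gamma-2}(\frac\gamma2+\frac{2-\gamma}2z)$, so it is positive. For $i=1$, we use \eqref{eq:mom}, $w_2<0$, and $w_k\ge0$ for $k\ge3$:
\[
-(Xu)_1=\sum_{k\ge0}w_ku_{2-k}=-w_2L-\sum_{k\ge0}w_k\min\{|k-2|,L\}\ge|w_2|L-\sum_{k\ge0}w_k|k-2| .
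\]
Since $\sum_kw_k(k-2)=0$, the last sum equals $2(2w_0+w_1)=(2-\gamma)(1+\gamma)$. Hence $(Xu)_1<0$. For negative $i$, reflection exchanges $X$ and $X^T$. Lemma \ref{lem:sign} now gives the pattern. The last claim follows from Lemma \ref{lem:persist} as in Theorem \ref{thm:main}, with $G$ a row of $n$ points.
\end{proof}

\section{Stability for fixed diffusion coefficients}\label{sec:fixed}

So far the coefficients were chosen after the grid. We now fix the equation and refine the grid.

\subsection{Bounded and uniformly positive coefficients}

The coefficients in the next theorem are Riemann integrable, and the mesh condition in (b) is the condition on $s/r$ used in \cite{MDDM}.

\begin{theorem}\label{thm:fixed}
Consider a sequence of grids with $h_x,h_y\to0$, in one of the following situations:
\begin{enumerate}
\item[(a)] $f$ and $g$ are admissible and not both monotone, and $s/r=h_x^\alpha/h_y^\beta$ stays between two positive constants;
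\item[(b)] the scheme is CN-WSGD, $\alpha<\gamma_0$, and $s/r=O(1)$.
\end{enumerate}
Then there are bounded, uniformly positive coefficients $d_\pm,e_\pm\in C^\infty(\overline\Omega\setminus\{(0,0)\})$ and constants $0<\mu<\mu'$ such that $\A$ has an eigenvalue in $[-\mu',-\mu]$ on infinitely many of the grids. In case (a), the same holds with $d_-$ and $e_-$ replaced by zero.

If moreover $\alpha<2$ and $\Delta t=O(h_x)$, then on each of these grids either $\M$ is singular or some solution of \eqref{eq:cn} grows by a factor at least $\exp(cT\,h_x^{\alpha-2})$, where $c>0$ does not depend on the grid.
\end{theorem}
\begin{proof}
Passing to a subsequence, we assume that $s/r\to\rho$, with $\rho>0$ in case (a). Take an unstable pattern in $\{1,\dots,L\}^2$, for $(X,Y)$ in case (a) and for $(X,X^T)$ in case (b). Let $\mu,\eta,K$ be as in Lemma \ref{lem:persist}. Fix a smooth function $\chi$ supported in $[-\frac13,\frac13]^2$, with $0\le\chi\le1=\chi(0,0)$. To the $k$th selected grid, with steps $h_{x,k}$ and $h_{y,k}$, we associate
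\[
b_\nu^k(x,y)=\sum_{(i,j)\in S_\nu}\chi\Big(\frac x{h_{x,k}}-i,\frac y{h_{y,k}}-j\Big),\qquad\nu=1,2.
\]
These two functions have disjoint supports, contained in
$Q_k=[\tfrac23h_{x,k},(L+1)h_{x,k}]\times[\tfrac23h_{y,k},(L+1)h_{y,k}]$.

We select the grids inductively, all with $n_1,n_2>L$. The supports of $\sum_{l<k}b_1^l$ and $\sum_{l<k}b_2^l$ are disjoint compact sets that avoid the origin. We take the $k$th grid so fine that these sets are at least $K$ mesh widths from each other and from $Q_k$, and that $(L+1)h_{x,k}<\frac23h_{x,k-1}$. The boxes $Q_k$ are then disjoint and shrink to the origin, and $Q_k$ contains no node of an earlier selected grid.

The function $b_\nu=\sum_kb_\nu^k$ takes values in $[0,1]$ and is smooth away from the origin. Its sampling matrix on the $k$th grid is $\Pi_\nu+C_\nu$, where $C_1$ and $C_2$ satisfy the assumptions of Lemma \ref{lem:persist}. We set
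\[
\begin{array}{llll}
\text{in case (a):}&d_+=\varepsilon+b_1,&e_+=\varepsilon+b_2/\rho,&d_-=e_-=\varepsilon\ \text{(or $0$)},\\[2pt]
\text{in case (b):}&d_+=\varepsilon+b_1,&d_-=\varepsilon+b_2,&e_+=e_-=\varepsilon .
\end{array}
\]
Then $\A=\sum_\nu(\Pi_\nu+C_\nu)Z_\nu+R$ with $\|R\|\le C(\varepsilon+|s/r-\rho|)$. For small $\varepsilon$ and large $k$, the lemma gives an eigenvalue below $-\mu$. The norms $\|\A\|$ are bounded, which gives $\mu'$. The growth estimate follows from \eqref{eq:growth}, since $h_x^{-\alpha}\ge h_x^{\alpha-2}$.
\end{proof}

\subsection{H\"older continuous nonnegative coefficients}

Let $0<\sigma<2$. For $\sigma\le1$, we denote by $C^\sigma$ the space of bounded $\sigma$-H\"older functions on $\mathbb R$. For $\sigma>1$, it is the space of bounded functions with derivative in $C^{\sigma-1}$. We say that the coefficients are \emph{of class $(\sigma,\sigma')$} if $d_\pm(\cdot,y)$ and $e_\pm(x,\cdot)$ extend to nonnegative functions in $C^\sigma$ and $C^{\sigma'}$, respectively, with uniformly bounded norms.

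The following estimate is a fractional analogue of the inequality of Lax and Nirenberg \cite{LN}. It needs no positive lower bound on the coefficient.

\begin{lem}\label{lem:garding}
Let $\gamma\in(1,2)$, $\sigma\in(0,2)\setminus\{\gamma\}$, and $0\le d\in C^\sigma$. Let $h=1/(n+1)$ and $D=\operatorname{diag}(d(ih))_{i=1}^n$. Then
\[
u^TDT_n(f_\gamma)u\ge-Ch^{\min\{\sigma,\gamma\}}\|u\|^2,\qquad u\in\mathbb R^n,
\]
where $C$ depends only on $\gamma$, $\sigma$ and a bound for $\|d\|_{C^\sigma}$. The same holds for $T_n(f_\gamma)^T$.
\end{lem}
\begin{proof}
Let $t_k$ be the Fourier coefficients of $f_\gamma$, or of $\overline{f_\gamma}$ in the transposed case. Put $d_i=d(ih)$, $\rho_i=\sqrt{d_i}$ and $v_i=\rho_iu_i$, with $u$ extended by zero to $\Z$. The quadratic form is
\begin{equation}\label{eq:three}
\sum_{i,j}t_{i-j}v_iv_j+\sum_{i,j}t_{i-j}(\rho_i-\rho_j)(v_i-v_j)u_j+\sum_{i,j}t_{i-j}\rho_j(\rho_i-\rho_j)u_j^2 .
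\end{equation}
Define
\[
\mathcal E=\sum_{i,j}|t_{i-j}|(v_i-v_j)^2,\qquad
\Gamma=\sup_j\sum_k|t_k|(\rho_{j+k}-\rho_j)^2,\qquad
\Gamma'=\sup_j\Big|\sum_kt_k(d_{j+k}-d_j)\Big| .
\]
By \eqref{eq:mom}, there is $c>0$ with $-(t_k+t_{-k})\ge2c(|t_k|+|t_{-k}|)$ for all $k\ne0$. The first sum in \eqref{eq:three} equals $-\frac12\sum t_{i-j}(v_i-v_j)^2$, so it is at least $c\,\mathcal E$. By the Cauchy--Schwarz inequality, the second sum is at least $-(\Gamma\mathcal E)^{1/2}\|u\|$. Since $2\rho_j(\rho_i-\rho_j)=d_i-d_j-(\rho_i-\rho_j)^2$, the third is at least $-\frac12(\Gamma+\Gamma')\|u\|^2$. The form is therefore at least $-C(\Gamma+\Gamma')\|u\|^2$.

To bound $\Gamma$, we claim that $(\rho_{j+k}-\rho_j)^2\le C\min\{|kh|^\sigma,1\}$. For $\sigma\le1$ this follows from $(\rho_i-\rho_j)^2\le|d_i-d_j|$. For $\sigma>1$ we use Glaeser's argument \cite{Gl}. We have $0\le d(x)+d'(x)t+C|t|^\sigma$ for all $t$. Choosing $|t|=(d(x)+\delta)^{1/\sigma}$ shows that $(d+\delta)^{1/\sigma}$ is Lipschitz, uniformly in $\delta>0$. Hence $\sqrt d$ is $\frac\sigma2$-H\"older, as claimed. It follows that
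\[
\Gamma\le C\sum_{k\ge1}k^{-1-\gamma}\min\{(kh)^\sigma,1\}\le Ch^{\min\{\sigma,\gamma\}} .
\]
For $\sigma\le1$, the same sum bounds $\Gamma'$. For $\sigma>1$, the identity $\sum_kkt_k=0$ lets us replace $d_{j+k}-d_j$ by $d_{j+k}-d_j-kh\,d'(jh)$. This is $O(\min\{|kh|^\sigma,|kh|\})$, and summation gives the same bound because $\gamma>1$.
\end{proof}

\begin{theorem}\label{thm:holder}
Consider CN-WSGD with $\alpha,\beta\in(1,2)$.
\begin{enumerate}
\item[(i)] If the coefficients are of class $(\sigma,\sigma')$ with $\sigma>\alpha$ and $\sigma'>\beta$, there are $C,\tau>0$, independent of the grid, such that $\M$ is nonsingular and $\|\mathbf u^{(m)}\|\le\ee^{Cm\Delta t}\|\mathbf u^{(0)}\|$ whenever $\Delta t\le\tau$.
\item[(ii)] If $0<\sigma<\alpha<\gamma_0$, there are $\mu>0$ and coefficients with $e_\pm=0$, of class $(\sigma,\sigma')$ for every $\sigma'$, such that $\A$ has the eigenvalue $-\mu h^\sigma$ on every sufficiently fine grid with $h_x=h_y=h$. For these coefficients, the scheme is unstable when $\Delta t=O(h)$.
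\end{enumerate}
\end{theorem}
\begin{proof}
(i) Lemma \ref{lem:garding}, applied on each row and each column, gives $u^Tr\A u\ge-\delta\|u\|^2$ with $\delta=C'\Delta t$. If $\delta\le\frac12$, then $\|(I+r\A)u\|\ge\frac12\|u\|$, and
\[
\|(I-r\A)u\|^2=\|(I+r\A)u\|^2-4u^Tr\A u\le(1+16\delta)\|(I+r\A)u\|^2 .
\]
The matrices $I\pm r\A$ commute, so the amplification matrix has norm at most $\ee^{8\delta}$.

(ii) Take the pattern of Proposition \ref{pro:tent}, translated to positive indices. Since $\det B<0$, the matrix $B$ has an eigenvalue $-\mu<0$. Choose nonnegative $\varphi_+,\varphi_-\in C_c^\infty(0,\infty)$ that agree on the integers with the indicator functions of $S_1$ and $S_2$, and let
\[
d_\pm(x,y)=y^\sigma\varphi_\pm(x/y),\qquad e_\pm=0 .
\]
By scaling, the $C^\sigma$ norms in $x$ are bounded for $0<y\le1$. The matrix $\A$ is block diagonal. Its block on the row $y=h$ is $h^\sigma(\Pi_1T_{n_1}(f_\alpha)+\Pi_2T_{n_1}(f_\alpha)^T)$, which has the eigenvalue $-\mu h^\sigma$. With $\lambda=\mu h^\sigma$ and $\Delta t=O(h)$, both terms of the minimum in \eqref{eq:growth} tend to infinity.
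\end{proof}

Part (ii) includes exponents $\sigma>1$. It also shows that the power $h^\sigma$ in Lemma \ref{lem:garding} is sharp for $\sigma<\gamma<\gamma_0$.

\section{Accuracy of always solvable schemes}\label{sec:order}

By Theorem \ref{thm:main}, an admissible symbol can be used in an always solvable scheme exactly when it is monotone. For first derivatives, monotonicity limits the order to one, by Godunov's theorem \cite{Go}. We now determine what it costs for $1<\gamma\le2$. For an integer $p\ge2$, define the error constant
\[
C_{p,\gamma}(f)=\sup_{0<\theta\le\pi}\frac1{\theta^p}\Big|\frac{f(\theta)}{F_\gamma(\theta)}-1\Big| .
\]
It is finite when the formula has order of consistency $p$. This notion concerns the symbol and does not account for boundary singularities of the solution.

The lower bounds come from two elementary inequalities. The first is the angle bound of Dmitriev and Dynkin \cite{DD} in the circulant case.

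\begin{lem}\label{lem:two}
If $f$ is monotone and $\theta=2\pi/\ell$ with an integer $\ell\ge2$, then
\[
\Re\big(\ee^{\ii\theta/2}f(\theta)\big)\ge0,\qquad\Re f(2\theta)\le4\cos^2(\theta/2)\,\Re f(\theta).
\]
\end{lem}
\begin{proof}
Since $f(\theta)=\sum_{k\ne0}|\hat f_k|(1-\ee^{\ii k\theta})$, it suffices to treat one term. The number $(k+\frac12)\theta$ is at distance at least $\theta/2$ from $2\pi\Z$, which gives the first inequality. For the second, $1-\cos2k\theta=2(1+\cos k\theta)(1-\cos k\theta)$, and either $\cos k\theta=1$ or $\cos k\theta\le\cos\theta$.
\end{proof}

For the upper bound we correct the Gr\"unwald generating function by small fractional powers. The sign of the weights is read from the jump across the cut, as in the theory of Stieltjes functions \cite{SSV}.

\begin{lem}\label{lem:prod}
Let $\gamma\in(1,2)$, let $m_1,\dots,m_q>0$ be distinct, and let $c_1,\dots,c_q$ be real numbers with $1\le\gamma-\sum_{l\in J}c_l<2$ for every $J\subset\{1,\dots,q\}$. Using principal branches, put
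\begin{equation}\label{eq:prod}
W(z)=(1-z)^\gamma\prod_{l=1}^q\big(1+m_l(1-z)\big)^{-c_l},\qquad f(\theta)=-\ee^{-\ii\theta}W(\ee^{\ii\theta}).
\end{equation}
Then $f$ is monotone and admissible.
\end{lem}
\begin{proof}
The function $W(z)=\sum_k\omega_kz^k$ is analytic off $[1,\infty)$ and is $o(|z|^2)$ at infinity. Its singularities on the cut are integrable, because $c_l\le\gamma-1<1$. Moving the Cauchy contour onto the cut gives
\[
\omega_k=\frac1\pi\int_1^\infty\Im W(x+\ii0)\,x^{-k-1}dx,\qquad k\ge2 .
\]
The argument of $W(x+\ii0)$ is $-\pi(\gamma-\sum_{l\in J}c_l)\in(-2\pi,-\pi]$, where $J=\{l:m_l(x-1)>1\}$. Hence $\omega_k\ge0$ for $k\ge2$, and also $\omega_0=W(0)>0$. Letting $z\to1^-$ shows that the weights are summable with sum zero, so $f$ is monotone. Finally, $f$ is consistent and $\Re f(\theta)\ge\omega_0(1-\cos\theta)$, so it is admissible.
\end{proof}

\begin{theorem}\label{thm:order}
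No monotone symbol satisfies $f(\theta)=\theta^2+o(\theta^4)$. On the other hand, for every integer $p\ge2$ there are constants $k_p,k_p'>0$ such that, for all $\gamma\in(1,2)$,
\[
\frac{k_p}{(\gamma-1)^{p-1}(2-\gamma)^{p/2-1}}\le\inf_fC_{p,\gamma}(f)\le\frac{k_p'}{(\gamma-1)^{p-1}(2-\gamma)^{p/2-1}},
\]
where $f$ ranges over the monotone admissible symbols. The upper bound holds for a symbol of the form \eqref{eq:prod} with $q=p-1$.
\end{theorem}
\begin{proof}
The first claim is classical. It follows from the second inequality of Lemma \ref{lem:two}, which would give $4\theta^2\le4\theta^2-\theta^4+o(\theta^4)$ along $\theta=2\pi/\ell$. For the rest of the proof, let $a=\gamma-1$ and $b=2-\gamma$.

\emph{Lower bound.} Write $C_*=C_{p,\gamma}(f)$ and $\theta=2\pi/\ell$. The first inequality of Lemma \ref{lem:two} gives
\[
C_*\theta^p\ge\sin\frac{\theta-\pi a}2 .
\]
If $a\le\frac12$, we take $\ell=\lfloor1/a\rfloor$. Then $2\pi a\le\theta\le\min\{\pi,4\pi a\}$, so $C_*\ge(4\pi)^{-p}a^{1-p}$. If $a>\frac12$ and $b>\frac1{16}$, we take $\ell=2$ and get $C_*\ge\pi^{-p}\sin(\pi b/2)\ge\pi^{-p}/16$.

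If $b\le\frac1{16}$, we take $\ell=\lfloor b^{-1/2}\rfloor\ge4$. With $\varsigma=\cos(\pi b/2)\ge\frac12$, the second inequality of Lemma \ref{lem:two} gives
$2^{-b}(\varsigma-2^pC_*\theta^p)\le\cos^2(\theta/2)\,(\varsigma+C_*\theta^p)$. Since $2^{-b}\ge1-b$, we obtain
\[
(2^p+1)C_*\theta^p\ge\varsigma\big(\sin^2(\pi/\ell)-b\big)\ge\varsigma\,(4\ell^{-2}-b)\ge\tfrac32b .
\]
As $\theta\le4\pi\sqrt b$, the constant $C_*$ is at least a multiple of $b^{1-p/2}$. The three cases together prove the lower bound.

\emph{Upper bound.} Below, $C$ depends only on $p$. Let $\zeta=1-\ee^{\ii\theta}$, and take $q=p-1$ and $m_l=lm$ in \eqref{eq:prod}, with $m\ge1$ to be chosen. Then $f/F_\gamma=\ee^{\Psi}$, where
\[
\Psi=\Phi-\sum_{l=1}^{p-1}c_l\log(1+lm\zeta),\qquad\Phi=-\ii\theta+\gamma\log\frac{\zeta}{-\ii\theta}.
\]
The function $\Phi$ is bounded on $(0,\pi]$. For small $\theta$ we have $-\ii\theta=-\log(1-\zeta)$, so $\Phi$ is a power series in $\zeta$. Thus, uniformly in $\gamma$ and $\theta\in(0,\pi]$,
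\[
\Phi=\sum_{j=1}^{p-1}\Phi_j\zeta^j+O(\theta^p),\qquad\Phi_1=b/2,\qquad\Phi_j\in\mathbb R,\quad|\Phi_j|\le C .
\]
We determine the $c_l$ from the Vandermonde system
\[
\sum_{l=1}^{p-1}c_l\,l^j=(-1)^{j-1}j\,\Phi_j\,m^{-j},\qquad j=1,\dots,p-1 .
\]
Its solution satisfies $\sum_l|c_l|\le K_p(b/m+1/m^2)$, with $K_p\ge1$ depending only on $p$. The choice $m=2K_p/(a\sqrt b)$ gives $\sum_l|c_l|\le ab<\min\{a,b\}$, so Lemma \ref{lem:prod} applies.

For $\Re x\ge0$, the function $\log(1+x)$ differs from its Taylor polynomial of degree $p-1$ by at most $|x|^p$. By the choice of the $c_l$, the polynomial parts cancel in $\Psi$, and
\[
|\Psi|\le C(1+ab\,m^p)\theta^p\le Ca^{1-p}b^{1-p/2}\theta^p .
\]
Moreover $|\Psi|\le C+ab\,(\pi+\log(1+2pm))\le C$, because $m\le2K_p/(ab)$. Hence $|\ee^\Psi-1|\le C|\Psi|$, and the proof is complete.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples can be checked by hand.

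\subsection{Example 1}
Let $\gamma=3/2$, so that $w_2=-3/32$ and $(2-\gamma)(1+\gamma)=5/4$. Proposition \ref{pro:tent} applies with $L=14$ and the vector
\[
u=(1,2,\dots,13,0,13,\dots,2,1)^T .
\]
So the two-sided CN-WSGD system of order $3/2$ can be singular, with positive coefficients, on $27$ points.

\subsection{Example 2}
Consider $u_t=d\,u_{xx}+e\,u_{yy}$ with the fourth order stencil $\frac1{12}(1,-16,30,-16,1)$ in both directions. Its symbol $(1-\cos\theta)(7-\cos\theta)/3$ is admissible. Let
\[
\phi_k=\psi_k=\binom{100-|k|}2\Big/\binom{100}2\quad(|k|\le98),\qquad\phi_k=\psi_k=0\quad(|k|>98).
\]
The second difference $\delta^2\phi$ is negative at $0$ and equals a positive constant for $1\le|k|\le99$. Since $-12\,\hat f*\phi=(-1,14,-1)*\delta^2\phi$, we have $(\hat f*\phi)_k<0$ for $1\le|k|\le98$. Only this sign is needed in the construction \eqref{eq:u}. With $J=\{-1,1\}$, condition \eqref{eq:gain} reads $30-32\,(49/50)^3<0$, which is true. Hence $I+DX+EY$ is singular for some positive $D,E$ on a $197\times198$ grid.

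\subsection{Example 3}
In Lemma \ref{lem:prod}, take $q=1$, $c_1=\gamma-1$ and $m_1=(2-\gamma)/(2\gamma-2)$. Then $c_1m_1=\Phi_1$, so
\[
W(z)=(1-z)^\gamma\Big(\frac{\gamma-(2-\gamma)z}{2(\gamma-1)}\Big)^{1-\gamma}
\]
generates a monotone second order formula for every $\gamma\in(1,2)$. For $\gamma=3/2$ its weights are $\sqrt{2/3}\,(1,-\frac43,\frac16,\frac2{27},\dots)$. Substituting these weights for the WSGD weights keeps the lower Hessenberg Toeplitz structure, and hence the fast matrix-vector product. The matrix $\M$ is then an M-matrix for all orders in $(1,2)$ and all nonnegative coefficients.

\section{Conclusions}\label{sec:concl}

For two-dimensional schemes with admissible symbols, solvability for all positive coefficients is equivalent to the M-matrix property. The number $\gamma_0$ is therefore a true threshold of the CN-WSGD scheme. Below it, boundedness and positivity of the coefficients do not ensure that the discrete solution exists, so an analysis of the scheme or of its solvers needs further assumptions, such as those of Theorem \ref{thm:holder}(i). Alternatively, one can change the weights as in Example 3.

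Three questions remain open. We have not determined the smallest contrast of the coefficients that allows a singular matrix. Theorem \ref{thm:holder} leaves out the borderline exponent $\sigma=\alpha$. Finally, Theorem \ref{thm:fixed} does not cover fixed coefficients with $h_x=h_y$ and $\beta<\gamma_0\le\alpha$, where the nonmonotone direction is the weaker one.

\end{document}
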